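# Optimal Efficiency of Judgment Post-stratification and Ranked Set Sampling with Noisy Paired Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judgment Post-stratification (JPS) appears to need less ranking effort than Ranked Set Sampling (RSS), because only the measured unit has to be placed. We compare the two designs when effort is counted in paired judgments and each measured unit has its own auxiliary units. We require validity: for every population and every judge, the ranks must be exactly uniform and the measured unit must have the population distribution. Suppose that the judge makes independent errors of Thurstone or Bradley–Terry type, and that the population has a density bounded above and away from zero on an interval that is its support. We prove that the best relative efficiency of the usual stratified mean estimators, with $c$ judgments per measured unit, has exact order $c/\log^2c$ in both designs. A multilevel protocol attains this order, and the lower bound covers all valid adaptive protocols. By contrast, a valid protocol that only compares the measured unit once with each auxiliary unit has efficiency at most $3/2$. We also show that, under a perfect judge, a valid protocol that finds true ranks in a class of size $H$ needs $(5/4+o(1))H$ judgments on average, again in both designs.

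# 1 Introduction

Ranked Set Sampling (RSS), due to McIntyre (1952), and Judgment Post-stratification (JPS), due to MacEachern et al. (2004), both turn inexpensive rankings into strata. In RSS a rank $r$ is fixed first, and the unit judged to be $r$th in a class of $H$ units is measured. In JPS the unit is chosen first, and its judgment rank in a class of $H$ units is recorded. Both designs rest on the fact that the strata are equally likely and together make up the population, however poor the ranking is (Dell and Clutter, 1972). We call this property *validity*.

Dastbaravarde et al. (2012) found the variance of a large class of JPS estimators and showed that they are less efficient than the Balanced RSS (BRSS) mean with the same $H$. They also argued that JPS can be the better design, because placing a single unit is easy enough to permit a larger $H$. This raises two questions. Which design is better for the same ranking effort, and how much precision can that effort buy?

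A natural unit of effort is one judgment on a pair of units. The obvious JPS rank takes $H-1$ judgments, since one simply counts the auxiliary units that the measured unit beats. However, noisy judgments need not be transitive, and then this count is not uniform. Judging every pair in the class restores validity, but with $c$ judgments it gives efficiency of order at most $\sqrt c$.

Takahasi and Wakimoto (1968) proved that the efficiency of perfectly ranked BRSS is at most $(H+1)/2$. Nahhas et al. (2002) optimized $H$ under several models for ranking cost and ranking error. Frey and Feeman (2012) improved the standard JPS mean estimator, and Dümbgen and Zamanzade (2020) compared estimators of the distribution function. These papers take the way of ranking as given. Floyd and Rivest (1975) and Cunto and Munro (1989) determined the average cost of selection from correct comparisons. Feige et al. (1994) allowed errors whose probability stays away from $1/2$, which excludes judges who can hardly distinguish close units. Heckel et al. (2018) studied approximate ranking of a fixed list through comparisons with random opponents. Closest to our construction, Giles and Haji-Ali (2019) combined multilevel Monte Carlo (Giles, 2008) with the adaptive sampling of Broadie et al. (2011). They estimated the probability that a conditional mean exceeds a threshold, with error $\epsilon$, at cost $O(\epsilon^{-2}\log^2\epsilon^{-1})$. We borrow their allocation of effort across levels. Their estimator is a signed telescoping sum, so it does not supply an exactly uniform rank.

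In this paper we optimize over the ranking procedure itself. Our main result, Theorem 5, is that the best efficiency with $c$ judgments per measured unit has order
$$\frac{c}{\log^2c}$$
for both JPS and RSS. It concerns the estimators of Dastbaravarde et al. and the BRSS mean, under judges of Thurstone or Bradley–Terry type. It holds for the mean when the density is bounded above and away from zero on an interval that is its support, and for suitable winsorized means when the density is bounded and unimodal. To our knowledge, neither bound was known.

In Section 2 we show why the obvious JPS rank fails, and we construct a valid protocol that alternates JPS steps with RSS steps. In Section 3 we prove the lower bound, and we show that validity also removes the first-order cost advantage of JPS under a perfect judge. Section 4 gives the optimal efficiency for finite samples, and Section 5 concludes.

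# 2 Estimation of a mean using ranks obtained from paired judgments

Units $Z$ are drawn independently from a distribution $P$, and $X=X(Z)$ is the variable of interest. We estimate $\mu_g=Eg(X)$, where $\sigma_g^2=\operatorname{Var}g(X)<\infty$. The letter $C$ denotes an absolute constant that may change from line to line.

A *judge* is a measurable function $W$ with values in $[0,1]$ and $W(z,z')+W(z',z)=1$. Shown the pair $z,z'$, the judge says that $z$ beats $z'$ with probability $W(z,z')$. Given the units, all answers are independent. We call $(P,W)$ a *model*. Perfect ranking and ranking by a concomitant variable are special cases.

The judge is *Thurstonian* if $Z=X$ and
$$W(x,x')=\Pr(x+\varepsilon>x'+\varepsilon'),$$
where $\varepsilon,\varepsilon'$ are independent with a positive, continuously differentiable density $\varphi$ such that $\mathcal I=\int\varphi'^2/\varphi<\infty$. Normal errors give the model of Thurstone (1927), and Gumbel errors give that of Bradley and Terry (1952).

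A *protocol with budget $c$* is a randomized algorithm that draws units, adaptively asks for at most $c$ judgments, and sees only the answers.

- A *JPS protocol* starts from a unit $Z\sim P$ and returns a rank $R\in\{1,\dots,H\}$.
- An *RSS protocol* starts from a uniform rank $R\in\{1,\dots,H\}$ and returns one of the units it has drawn, denoted by $Z$.

The protocol is *valid* if, in every model, $Z\sim P$ and $R$ is uniform. The number $H$ of strata need not equal the number of units inspected. A JPS sample consists of $n$ independent runs. A BRSS sample consists of $n/H$ independent runs at each rank.

The quality of a valid protocol is measured by its within-stratum variance
$$\sigma_w^2=E\operatorname{Var}\big(g(X)\mid R\big).$$
The BRSS mean is unbiased with variance $\sigma_w^2/n$. Its efficiency relative to Simple Random Sampling (SRS) is therefore $\sigma_g^2/\sigma_w^2$.

For JPS, let $\mathcal C$ be the class of weighted averages of the stratum sample means whose weights sum to one, vanish on empty strata, and depend symmetrically on the stratum counts $N_1,\dots,N_H$. The *standard estimator* gives equal weight to the $h_n$ nonempty strata. Dastbaravarde et al. (2012, Theorem 1 and Lemmas 3 and 4) proved that each member of $\mathcal C$ is unbiased and satisfies
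$$n\operatorname{Var}=M_1\sigma_w^2+M_2(\sigma_g^2-\sigma_w^2),\qquad M_1\ge1,\quad M_2\ge0. \tag{1}$$
For the standard estimator,
$$M_1=nH\,E\!\left[\frac{1\{N_1>0\}}{N_1h_n^2}\right],\qquad M_2=\frac n{H-1}\sum_{k=1}^{H-1}\Big(\frac kH\Big)^{n-1}. \tag{2}$$
Their proofs use only that the pairs $(X,R)$ are i.i.d. with $R$ uniform, so they apply to every valid protocol.

### 2.1 Placing the measured unit alone

A *toss* of a unit $z$ is one judgment against a fresh unit, which is then discarded. The unit wins with probability
$$p(z)=\int W(z,z')\,P(dz'),$$
which we call its *score*. Clearly $Ep(Z)=1/2$. Let $\tau$ be the probability that the judgments on three random units form a cycle. They are acyclic exactly when one unit beats both others, so
$$3\,Ep(Z)^2=1-\tau. \tag{3}$$
This is the population form of an identity of Kendall and Babington Smith (1940).

***Theorem 1.*** *(i) Let $H\ge3$ and let $R-1$ be the number of wins in $H-1$ tosses. If $\tau>0$, then $R$ is not uniform. If the judge is Thurstonian and $X$ is continuous, the standard estimator of $\Pr(X\le t)$ is inconsistent for some $t$.*

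*(ii) A valid JPS protocol that uses only tosses of the measured unit has $\sigma_w^2\ge\frac23\sigma_g^2$ in every model, whatever its budget.*

***Proof:*** (i) By (3), $E(R-1)(R-2)=(H-1)(H-2)(1-\tau)/3$. A uniform rank would give $(H-1)(H-2)/3$.

For a Thurstonian judge, $\tau$ and all $\pi_r=\Pr(R=r)$ are positive. The standard estimator converges to $E[1\{X\le t\}\,w(p(X))]$, where
$$w(p)=\sum_{r=1}^H\frac1{H\pi_r}\binom{H-1}{r-1}p^{r-1}(1-p)^{H-r}.$$
Consistency for all $t$ would give $w(p(X))=1$ almost surely. Since $p$ is strictly increasing, $p(X)$ has infinite support, so $w\equiv1$. The Bernstein polynomials are linearly independent, so this forces $\pi_r=1/H$ for all $r$, a contradiction.

(ii) We have $\Pr(R=r\mid Z)=\beta_r(p(Z))$ for polynomials $\beta_r$ that depend only on the protocol, are nonnegative on $[0,1]$, and sum to one. Take units in $[1/4,3/4]$ with mean $1/2$, and take $W(z,z')=1/2+z-z'$. Then $p(z)=z$. Validity for the point mass at $1/2$ and for all two-point distributions shows that $\beta_r$ is affine on $[1/4,3/4]$, and hence everywhere.

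Thus $\beta_r(p)=p\beta_r(1)+(1-p)\beta_r(0)$. In any model, $(Z,R)$ is therefore distributed as if $R$ were generated from the outcome $A\in\{0,1\}$ of a single toss. By (3), $\operatorname{Var}p(Z)\le1/12$, so
$$\sigma_g^2-\sigma_w^2\le\operatorname{Var}E(g(X)\mid A)=4\operatorname{Cov}\big(g(X),p(Z)\big)^2\le\sigma_g^2/3.\qquad\square$$

### 2.2 A multilevel protocol

Fix $B\ge1$ and an integer $L\ge1$. A model is *$B$-regular* if $p(Z)$ has a density bounded by $B$. In that case let $G$ be the distribution function of $p(Z)$ and put $U=G(p(Z))$. We shall construct a label $V$ that is exactly uniform in every model, and is close to $U$ in every $B$-regular model.

**Cells and keys.** A *cell of stage $j\ge0$* is an interval $[a2^{-j-1},(a+2)2^{-j-1}]\subset[0,1]$ with $a$ an integer. Its three *children* are the cells of stage $j+1$ inside it: its left, middle and right halves.

Fix a precision $l\in\{0,\dots,L\}$. The *free path* of a unit starts at $Q_0=[0,1]$. At stage $j=1,\dots,l$, the unit is given
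$$k_{lj}=24\cdot4^j(l-j+1)$$
new tosses. It moves to the child $Q_j$ of $Q_{j-1}$ whose midpoint is nearest to its proportion of wins in these tosses, with ties broken to the left. Its *free key* is
$$Y_l=\min Q_l+2^{-l}\zeta_l,$$
where $\zeta_l$ is an independent uniform variable on $(0,1)$. In particular, $Y_0=\zeta_0$ costs nothing. Different precisions use different tosses.

The *record* of a unit consists of $Z$, the variables $\zeta_0,\dots,\zeta_L$, and the outcomes of all these potential tosses. Records of fresh units are i.i.d., with a law that we denote by $\Pi$. A toss is performed only when the protocol reads it.

**The $l$-ranking of a class.** In a class of $m$ units, all units move stage by stage by the rule above, with one exception. A cell of stage $j<l$ is *crowded* if it is the current cell of more than $24Bm2^{-j}$ units. The occupants of a crowded cell all move to its middle child, without tosses. Keys are formed from the final cells as before, and they are almost surely distinct. Their order is the *$l$-ranking* of the class. The crowding rule serves only to bound the cost in every model.

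**The JPS protocol.** Put $m_l=L\,4^L2^{-l}$. Start with the measured unit as the current unit. For $l=L,L-1,\dots,1$, do the following.

1. Add $m_l-1$ fresh units to the current unit to form a class.
2. Find the rank of the current unit in the $l$-ranking of this class.
3. Find the unit with that same rank in the $(l-1)$-ranking, and make it the current unit.

Let $V$ be the variable $\zeta_0$ of the last current unit. Assign the rank $R=\lceil HV\rceil$ to the measured unit.

**The RSS protocol.** Given $R$, draw $V$ uniformly from $((R-1)/H,R/H]$. Start with a fresh unit whose $\zeta_0$ is set equal to $V$. Run the levels in the order $l=1,\dots,L$, with the roles of the two rankings exchanged. Return the last current unit.

Step 2 is a JPS operation and step 3 is an RSS operation. Precise rankings are used in small classes and crude rankings in large ones. Each level ranks the same class twice, so the sampling errors of the two rankings nearly cancel.

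### 2.3 Some properties

***Lemma 1.*** *Suppose that the model is $B$-regular. Consider the free path of precision $l$, and let $G_l$ be the distribution function of $Y_l$. Then*

*(i) $\Pr(Q_j=Q)\le12B2^{-j}$ for every cell $Q$ of stage $j\le l$;*

*(ii) $G_l(Y_l)$ is uniform and $\|G_l(Y_l)-U\|_2\le8B2^{-l}$.*

***Proof:*** Write $p=p(Z)$. The midpoints of the three children of $Q_{j-1}$ are $2^{-j-1}$ apart, and each child extends $2^{-j-1}$ on either side of its midpoint. Hence, if $p\in Q_{j-1}$ and the proportion of wins at stage $j$ is within $2^{-j-2}$ of $p$, then $p\in Q_j$.

By Hoeffding's inequality, the conditional probability given $Z$ that the path first loses $p$ at stage $j$ is at most $2e^{-3(l-j+1)}\le2\cdot16^{-(l-j+1)}$. On that event $|Y_l-p|\le2^{-(j-1)}$, and if $p$ is never lost then $|Y_l-p|\le2^{-l}$. Summing over stages gives
$$\Pr(p\notin Q_j\mid Z)\le16^{\,j-l},\qquad E\big[(Y_l-p)^2\mid Z\big]\le2\cdot4^{-l}. \tag{4}$$

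(i) Let $Q$ have stage $l$. If $Q_l=Q$ and the distance from $p$ to $Q$ lies in $(2^{-j},2^{-j+1}]$, where $1\le j\le l$, then $p\notin Q_j$. Therefore
$$\Pr(Q_l=Q)\le B\Big(3\cdot2^{-l}+\sum_{j=1}^l2\cdot2^{-j}16^{\,j-l}\Big)\le6B2^{-l}.$$
Almost every point lies in at most two cells of stage $l$, so $Y_l$ has a density bounded by $12B$. Part (i) follows because $Y_l\in Q_j$.

(ii) Uniformity holds because $G_l$ is continuous. By (4) and Chebyshev's inequality,
$$|G_l(y)-G(y)|\le\Pr(|Y_l-p|\ge|p-y|)\le B\int_{\mathbb R}\min\{1,\,2\cdot4^{-l}t^{-2}\}\,dt=4\sqrt2\,B2^{-l}.$$
Also $\|G(Y_l)-G(p)\|_2\le\sqrt2\,B2^{-l}$, and $5\sqrt2<8$. $\square$

Finding every key of a class can take order $m4^l$ tosses. The next lemma shows that steps 2 and 3 need far fewer.

***Lemma 2.*** *In every model, $CBm2^l$ tosses suffice to find the rank of a given unit in the $l$-ranking of a class of size $m$, or to find the unit with a given rank.*

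***Proof:*** To *open* a cell of stage $j<l$ whose occupants are known is to move them to its children. By the crowding rule, this costs at most $24Bm2^{-j}k_{l,j+1}\le CBm2^j(l-j)$ tosses.

The occupants of a cell are known once all cells of earlier stages that contain it have been opened. Hence, for any interval $E$, we can open all cells of stages below $j$ that meet $E$, in order of stage. Afterwards we know, for each unit, either its cell of stage $j$ or on which side of $E$ that cell lies.

To rank a given unit, follow it through the stages, opening all cells that contain its current cell. This gives its key $t$. Then open all remaining cells that contain $t$. This reveals the number of smaller keys, and every opened cell contains $t$.

To find the unit of rank $k$, let $t$ be the $k$th smallest key. Let $t_j$ be the $k$th smallest of the midpoints of the $m$ units' cells at stage $j$, so that $t_0=1/2$, and put $t_{l+1}=t$. A unit's key and its next midpoint are both within $2^{-j-1}$ of its midpoint at stage $j$. Consequently
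$$E_j=[t_j-2^{-j-1},\,t_j+2^{-j-1}]$$
contains both $t$ and $t_{j+1}$. Knowing $t_j$, open all cells of stages at most $\min(j,l-1)$ that meet $E_j$. This reveals all midpoints of stage $j+1$ in $E_j$ (all keys in $E_j$, if $j=l$), and the number lying to its left. It therefore determines $t_{j+1}$, and in the end the required unit. A cell of stage $i$ is opened only if it meets some $E_j$ with $j\ge i$.

In both cases every opened cell of stage $i$ is within distance $2^{-i}$ of $t$. There are at most seven such cells, so the total cost is at most $CBm\sum_{i<l}2^i(l-i)\le CBm2^l$. $\square$

***Theorem 2.*** *There is an absolute constant $C_0$ such that, for all $B$, $L$ and $H$:*

*(i) Both multilevel protocols are valid and have budget $C_0BL^24^L$. In every model they give the same joint distribution of $(Z,V,R)$.*

*(ii) In every $B$-regular model, $\|V-U\|_2\le C_0B2^{-L}$, where $U$ belongs to the measured unit.*

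***Proof:*** (i) By Lemma 2, level $l$ costs at most $CBm_l2^l=CBL4^L$ judgments. This gives the budget.

Consider a class with i.i.d. records $\omega^1,\dots,\omega^m$. Let $\pi(i)$ be the unit whose $(l-1)$-rank equals the $l$-rank of unit $i$. Then $\pi$ is a permutation, and its construction commutes with relabelling the units. For bounded $\phi$, exchangeability gives
$$E\phi(\omega^1,\omega^{\pi(1)})=\frac1mE\sum_i\phi(\omega^i,\omega^{\pi(i)})=E\phi(\omega^{\pi^{-1}(1)},\omega^1). \tag{5}$$
Taking $\phi$ to depend on one argument shows that both $\omega^{\pi(1)}$ and $\omega^{\pi^{-1}(1)}$ have law $\Pi$. By induction, every current record in either protocol has law $\Pi$, and every class is i.i.d. Thus $V$ is uniform in JPS, and the returned unit has law $P$ in RSS.

In each protocol the current records form a Markov chain. By (5), consecutive records have the same joint law in the two chains, so each chain is the time reversal of the other. This proves the last assertion of (i).

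(ii) It suffices to treat JPS. First consider the *free chain*, which uses the same fresh units but ranks every class by its free keys. Equation (5) applies to it too, so its classes are i.i.d. Let $V_l$ be the value of $G_l(Y_l)$ for the unit entering level $l$, and let $V_0$ be the variable $\zeta_0$ of the last unit. Every $V_l$ is uniform.

Fix a level $l$ and write $m=m_l$. For unit $i$ of the class, let $A_i=G_l(Y_l)$ and $A_i'=G_{l-1}(Y_{l-1})$, with unit 1 the entering unit. Let $\hat F$ and $\hat F'$ be the empirical distribution functions of these two uniform samples. Define
$$\xi_l=\frac1m\sum_{i=2}^m\big(1\{A_i\le V_l\}-1\{A_i'\le V_l\}\big).$$
Given the entering unit and all earlier classes, the summands are independent with mean zero. Hence $\xi_1,\dots,\xi_L$ are orthogonal. Since $V_l$ is uniform and independent of the fresh units, Lemma 1(ii) gives
$$E\xi_l^2\le\frac{E|A_2-A_2'|}{m_l}\le\frac{24B2^{-l}}{m_l}=\frac{24B}{L4^L}. \tag{6}$$

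The entering and leaving units have equal ranks, so $\hat F'(V_{l-1})=\hat F(V_l)$. It follows that
$$\big|\hat F'(V_{l-1})-\hat F'(V_l)-\xi_l\big|\le1/m.$$
Write $V_{l-1}-V_l=\xi_l+\rho_l$, and note that $\lambda_l=(\log m_l)/m_l\le3\cdot2^l4^{-L}$. Apply Lemma 4 of Appendix A to $\hat F'$, using $|\rho_l|\le2$ on its exceptional event. Together with (6), this gives
$$E\rho_l^2\le C\big(\lambda_lE|\xi_l|+\lambda_l^2\big)\le CB\,2^l8^{-L}.$$
Therefore
$$\|V_0-U\|_2\le\|V_L-U\|_2+\Big(\sum_{l=1}^LE\xi_l^2\Big)^{1/2}+\sum_{l=1}^L\|\rho_l\|_2\le CB2^{-L}.$$

The actual chain coincides with the free chain unless the free paths crowd some cell in a class of the free chain. At level $l$, a cell of stage $j<l$ has a binomial number of occupants, with mean at most $12Bm_l2^{-j}$ by Lemma 1(i). By Chernoff's bound, it is crowded with probability at most $\exp(-4Bm_l2^{-j})\le e^{-8L}$. Counting both rankings at all levels, there are at most $2^{L+3}$ cells to consider. Hence $\Pr(V\ne V_0)\le2^{L+3}e^{-8L}\le4^{-L}$, which completes the proof. $\square$

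**Corollary 1.** In a $B$-regular model, for every Lipschitz function $q$ on $[0,1]$, both protocols satisfy
$$\sigma_w\le\|g(X)-q(U)\|_2+\operatorname{Lip}(q)\big(C_0B2^{-L}+H^{-1}\big).$$

**Proof:** We have $\sigma_w\le\|g(X)-q(R/H)\|_2$ and $|R/H-V|\le1/H$. $\square$

**Remark 1.** The protocols use no knowledge of the judge beyond the number $B$. A wrong value of $B$ can reduce efficiency, but it affects neither validity nor the budget. No pair of units is judged twice.

# 3 Comparisons

We now compare the multilevel protocols with all other valid protocols under a noisy judge. We then compare the costs of JPS and RSS under a perfect judge.

### 3.1 Noisy judgments

Let the judge be Thurstonian, and let $X$ have a density $f$ with $f\ge b>0$ on a compact interval $I$ of positive length. After an affine change of scale, we may take $I=[0,1]$. In this subsection $C'$ denotes a constant depending only on $b$ and $\mathcal I$.

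The idea is that a valid protocol must follow every small change of the population exactly. A change of density shaped like $1/(x-a)$, cut off at distance $1/K$ from $a$, moves a mass of order $\log K$ across $a$. Yet the information about this change is only a constant per judgment.

Consider any protocol with integer budget $c\ge1$. We may assume that it makes exactly $c$ judgments. Numbering units in order of first use, we may also assume that all judged or returned units are among $X_1,\dots,X_N$, where $N=2c+1$. In JPS, $X_1$ is the measured unit. Each judgment is determined by two *readings* of the form $X_i+\varepsilon$, with new errors.

Let $\mathcal F_t$ be generated by the protocol's randomization, its input ($X_1$ in JPS and $R$ in RSS), and the first $t$ readings. The index $i_t$ of the unit read at time $t$ is $\mathcal F_{t-1}$-measurable. Put $\mathcal U=\{2,\dots,N\}$ in JPS and $\mathcal U=\{1,\dots,N\}$ in RSS.

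The likelihood of the readings factorizes over units. Hence the $X_i$, $i\in\mathcal U$, are conditionally independent given $\mathcal F_t$, and a reading changes the conditional law of only the unit that is read. Given $\mathcal F_{2c}$, the density of $X_i$ is proportional to $f\Lambda_i$, where $\Lambda_i(x)$ is the product of $\varphi(y-x)$ over the readings $y$ of unit $i$.

For a bounded function $\eta$ that vanishes outside $[0,1]$ and has integral zero, define
$$S_i(\eta)=E\Big[\frac{\eta}{f}(X_i)\,\Big|\,\mathcal F_{2c}\Big]=\frac{\int\eta\Lambda_i}{\int f\Lambda_i},\qquad S(\eta)=\sum_{i\in\mathcal U}S_i(\eta).$$
The next proof splits the information into contributions of single units. Lee and Valiant (2021) used a decomposition of this kind for adaptive coin sampling.

***Lemma 3.*** *Let $a$ be $\mathcal F_0$-measurable, let $K\ge2$, and put*
$$\eta^a(x)=1_{[0,1]}(x)\sin^2(\pi x)\sum_{k=2}^K\sin2\pi k(x-a).$$
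*Then $E\,S(\eta^a)^2\le C'c$, uniformly in $K$.*

***Proof:*** Note that $\int\eta^a=0$. Each $S_i(\eta^a)$ is the final value of the martingale $E[(\eta^a/f)(X_i)\mid\mathcal F_t]$, which starts at zero. At most one of these martingales moves at each step. They are therefore orthogonal, and
$$E\,S(\eta^a)^2=\sum_{i\in\mathcal U}E\,S_i(\eta^a)^2. \tag{7}$$

Fix $i$ and put $u(x)=\sin(\pi x)\Lambda_i(x)^{1/2}$ on $[0,1]$. With hats denoting Fourier coefficients, Lemma 5 of Appendix B gives
$$\Big|\int\eta^a\Lambda_i\Big|\le\sum_{k\in\mathbb Z}\big|\widehat{u^2}(k)\big|\le\Big(\sum_{k\in\mathbb Z}|\hat u(k)|\Big)^2\le C\|u\|_2\|u'\|_2.$$
Let $\ell_i=\log\Lambda_i$. Since $f\ge b$ on $[0,1]$,
$$\|u\|_2^2\le b^{-1}\!\int f\Lambda_i,\qquad\|u'\|_2^2\le Cb^{-1}\!\int(1+\ell_i'^2)f\Lambda_i.$$
Consequently
$$S_i(\eta^a)^2\le Cb^{-2}\,E\big[1+\ell_i'(X_i)^2\mid\mathcal F_{2c}\big]. \tag{8}$$

Finally, $\ell_i'(X_i)=-\sum_t1\{i_t=i\}(\varphi'/\varphi)(\varepsilon_t)$. Each error $\varepsilon_t$ is independent of the units and of the past, and $(\varphi'/\varphi)(\varepsilon_t)$ has mean zero and variance $\mathcal I$. Hence $\sum_iE\ell_i'(X_i)^2\le2c\,\mathcal I$. Substituting (8) into (7) proves the lemma. $\square$

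***Theorem 3.*** *Let the judge be Thurstonian, and let $X$ have a density bounded away from zero on a compact interval $I$ of positive length. Let $g$ be nondecreasing, with $g(y)-g(x)\ge\gamma(y-x)$ for some $\gamma>0$ and all $x<y$ in $I$. Then there are $\kappa>0$ and $c_0$ such that every valid JPS or RSS protocol with budget $c\ge c_0$, and with any number of strata, satisfies*
$$\sigma_w^2\ge\kappa\,\frac{\log^2c}{c}.$$

***Proof:*** Take $I=[0,1]$. Let $X$ be the measured value, and let $\tilde X$ be the point of $I$ nearest to it. Put
$$\mu_r=E(\tilde X\mid R=r),\qquad D=\tilde X-\mu_R,\qquad v=ED^2.$$
We have $\gamma|\tilde x-\tilde y|\le|g(x)-g(y)|$ for all $x,y$. Comparing two independent draws from the same stratum gives $\sigma_w^2\ge\gamma^2v$. It is therefore enough to bound $v$ from below, and we may assume that $v\le(\log^2c)/c$.

Let $e_k(x)=e^{2\pi\mathrm ikx}$ and $\Gamma_k=e_k(\tilde X)-e_k(\mu_R)$. Let $\eta$ be real and bounded, vanish outside $I$, and have integral zero. For small $|\theta|$, the function $f+\theta\eta$ is a density. Run the protocol on this population, keeping the judge and the numbers $\mu_r$ fixed. By validity, the law of $R$ does not change, and $X$ has density $f+\theta\eta$. Hence
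$$E\Big[\Gamma_k\prod_{i=1}^N\Big(1+\theta\frac\eta f(X_i)\Big)\Big]=E\Gamma_k+\theta\int e_k\eta.$$
Comparing the coefficients of $\theta$ gives
$$E\Big[\Gamma_k\sum_{i=1}^N\frac\eta f(X_i)\Big]=\int e_k\eta. \tag{9}$$
By linearity, (9) also holds for complex $\eta$. For $k\ge2$, take
$$\eta_k(x)=1_{[0,1]}(x)\sin^2(\pi x)\,e_{-k}(x),$$
which satisfies $\int\eta_k=0$ and $\int e_k\eta_k=1/2$.

Condition in (9) on $\mathcal F_{2c}$ and $X$, which determine $\Gamma_k$. By conditional independence, the conditional mean of the sum differs from $S(\eta_k)$ only in the term of the measured unit. The difference is at most $2/b$ in modulus. Since $|\Gamma_k|\le2\pi k|D|$,
$$\big|\tfrac12-E[\Gamma_kS(\eta_k)]\big|\le C'k\sqrt v. \tag{10}$$

Put $a=\tilde X$ in JPS and $a=\mu_R$ in RSS. In both cases $a$ is $\mathcal F_0$-measurable, and Taylor's formula at $a$ gives
$$|\Gamma_k-2\pi\mathrm ik\,e_k(a)D|\le2\pi^2k^2D^2.$$
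The variable $S(\eta_k)$ is a conditional expectation of a sum of at most $N$ independent centered variables bounded by $1/b$. Hence $\|S(\eta_k)\|_4\le C'\sqrt c$. Since $|D|\le1$, Hölder's inequality gives $E[D^2|S(\eta_k)|]\le C'v^{3/4}\sqrt c$. Dividing (10) by $2\pi k$, we obtain
$$\Big|\frac1{4\pi k}-E\big[D\,\mathrm ie_k(a)S(\eta_k)\big]\Big|\le C'\big(\sqrt v+k\,v^{3/4}\sqrt c\big).$$

Sum over $k=2,\dots,K$ and take real parts. The real part of $\sum_k\mathrm ie_k(a)\eta_k$ is $\eta^a$. The Cauchy–Schwarz inequality and Lemma 3 therefore give
$$\frac1{4\pi}\sum_{k=2}^K\frac1k\le C'\sqrt{cv}+C'\big(K\sqrt v+K^2v^{3/4}\sqrt c\big).$$
Take $K=\lfloor c^{1/10}\rfloor$. The last term is $O(c^{-1/20}\log^{3/2}c)$, uniformly over the protocols under consideration. The left side is $(\log c)/(40\pi)-O(1)$. Thus $\sqrt{cv}\ge(\log c)/C'$ for all large $c$. $\square$

**Remark 2.** Theorem 3 holds at each fixed model, even for a protocol tuned to that model, provided that the protocol remains valid in the others. With $g(x)=x$, it applies to the means of normal, exponential and uniform populations, among others.

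### 3.2 Perfect judgments

A *class protocol* uses only one class of $H$ units and asks about no pair twice. Its answers are thus part of a tournament on the class. Call it *exact* if, whenever this tournament is transitive, the measured unit has rank $R$ in it with probability one. Its *cost* is the expected number of judgments for a perfect judge and a continuous population.

Counting wins is exact and costs $H-1$, but by Theorem 1 it is not valid for $H\ge3$. Without the validity requirement, the optimal cost of RSS is $(5/4+o(1))H$, by Floyd and Rivest (1975) and Cunto and Munro (1989). The next theorem shows that validity closes this gap.

***Theorem 4.*** *As $H\to\infty$, the least cost of a valid exact class protocol is $(5/4+o(1))H$, both for JPS and for RSS.*

***Proof:*** Protocols with this cost are given in Appendix C. For the lower bound, we may assume that the protocol first shuffles the units at random, apart from the given unit in JPS.

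For a tournament $T$, let $a_T(v,r)$ be the probability that the protocol pairs unit $v$ with rank $r$, when started from $v$ in JPS or from $r$ in RSS. We claim that
$$\sum_va_T(v,r)=1. \tag{11}$$
This is immediate for RSS. For JPS, let $P$ put weights $w_v$ on the vertices of $T$, and let $W$ follow $T$, with $W(v,v)=1/2$. Then $\Pr(R=r)$ is a homogeneous polynomial of degree $H$ in the weights. By validity it equals $H^{-1}(\sum_vw_v)^H$. Comparing the coefficients of $\prod_vw_v$ gives (11).

Fix $r$. Let $T$ be transitive, name the units by their ranks, and consider the run that pairs unit $r$ with rank $r$. Each unit $v<r$ must be compared with one of $v+1,\dots,r$. Otherwise, moving $v$ just above $r$ would leave the answers unchanged and contradict exactness. The analogous statement holds for $v>r$. This accounts for $H-1$ distinct judgments, none of which joins a unit below $r$ to a unit above $r$.

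For $d,e\ge1$, let $q(d,e)$ be the probability that the pair $\{r-d,r+e\}$ is judged, and let $s=\sum_{d,e}q(d,e)$. Fix $d\le r-1$ and $e\le H-r$, and form two more tournaments.

- In $T'$, unit $r-d$ is moved just above $r+e$. This tournament is transitive, and unit $r+1$ has rank $r$ in it.
- In $T^*$, unit $r-d$ beats $r+1,\dots,r+e$, and all other answers are those of $T$.

A run that avoids all altered pairs is unchanged, so $a_{T^*}(r,r)\ge1-\sum_{j\le e}q(d,j)$. The tournaments $T^*$ and $T'$ differ only on the pairs whose ranks in $T'$ are $\{r-i,r+e\}$ with $1\le i\le d$. Because of the initial shuffle, this gives $a_{T^*}(r+1,r)\ge1-\sum_{i\le d}q(i,e)$. By (11),
$$\sum_{j\le e}q(d,j)+\sum_{i\le d}q(i,e)\ge1. \tag{12}$$

Let $\nu=\min(r-1,H-r)$ and $\Delta=\lceil\sqrt H\rceil$. For $1\le\delta\le\Delta$, sum (12) over $1\le d\le\nu-\Delta$ with $e=d+\delta$. Each $q(i,j)$ occurs at most once, except that those with $j=i+\delta$ may occur twice. Averaging over $\delta$ gives $s(1+1/\Delta)\ge\nu-\Delta$.

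The expected number of judgments at rank $r$ is therefore at least $H+\nu-O(\sqrt H)$. The average of $\nu$ over $r$ is $H/4+O(1)$, which proves the bound. $\square$

# 4 Optimal efficiency and number of strata

We now combine Theorems 2 and 3 to obtain the main result.

***Theorem 5.*** *Let the judge be Thurstonian. Let $X$ have a bounded density $f$ that is bounded away from zero on a compact interval $I$ of positive length. Suppose that $f$ either vanishes outside $I$ or is unimodal. Let $g(x)$ be the point of $I$ nearest to $x$, so that $\mu_g$ is the population mean in the first case and a winsorized mean in the second. There are positive constants $\kappa_1,\kappa_2,c_0$, depending on the model and $I$, such that the following hold for $c\ge c_0$.*

*(i) For every valid protocol with budget $c$, every $H$ and every $n$, each JPS estimator in $\mathcal C$ and the BRSS mean have variance at least*
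$$\kappa_1\frac{\log^2c}{nc}.$$

*(ii) Take $H=\lceil\sqrt c/\log c\rceil$. There are multilevel protocols with budget $c$ for which the standard JPS estimator with any $n\ge6\sqrt c$, and the BRSS mean with any $n$ divisible by $H$, have variance at most*
$$\kappa_2\frac{\log^2c}{nc}.$$

*Thus, for such sample sizes, the optimal efficiency relative to SRS has order $c/\log^2c$ in both designs.*

***Proof:*** (i) By (1), each of these variances is at least $\sigma_w^2/n$. Apply Theorem 3.

(ii) Let $\psi$ be the density of $\varepsilon'-\varepsilon$, which is bounded, continuous and positive. Then $p'=f*\psi$ is continuous and positive, so $f/p'$ is bounded on compact sets. If $f$ is unimodal and $x$ is at distance at least one from a mode, then $p'(x)\ge f(x)\int_0^1\psi$, because $\psi$ is symmetric. In both cases $f/p'$ is bounded. It is the density of $p(X)$ at $p(x)$, so the model is $B$-regular for some $B$.

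Let $F$ be the distribution function of $X$. Since $p$ is strictly increasing, $U=F(X)$. If $f\ge b$ on $I$, then $|g(x)-g(y)|\le|F(x)-F(y)|/b$. Hence $g(X)=q(U)$ for a Lipschitz function $q$.

Let $L$ be the largest integer with $C_0BL^24^L\le c$. Then $4^{-L}\le CB(\log^2c)/c$, and Corollary 1 gives $\sigma_w^2=O((\log^2c)/c)$. This proves the assertion for BRSS.

For JPS, we have $E[1\{N_1>0\}/N_1]\le2E[1/(N_1+1)]\le2H/n$ and $\Pr(h_n<H)\le He^{-n/H}$. By (2),
$$M_1\le2+nH^2e^{-n/H},\qquad M_2\le ne^{-(n-1)/H}.$$
For large $c$ we have $H\le2\sqrt c/\log c\le\sqrt c$. The function $ne^{-n/H}$ decreases for $n\ge H$, so it is at most $6c^{-5/2}$ when $n\ge6\sqrt c$. Thus $M_1\le3$ and $M_2=O(c^{-5/2})$, and (1) completes the proof. $\square$

**Remark 3.** Under the conditions of Theorem 5, perfect ranking in classes of size $H$ gives $\sigma_w^2$ of order $1/H$. The upper bound holds because $q$ is Lipschitz, and the lower bound is that of Takahasi and Wakimoto (1968). Hence order $H\log^2H$ noisy judgments per measured unit are necessary and sufficient to match a perfect ranker with class size $H$.

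**Remark 4.** No ordering of a class has a larger between-stratum variance than the true ordering (Dastbaravarde et al., 2012, Lemma 2). Ranking a class by judging all $c=H(H-1)/2$ pairs therefore gives efficiency at most $(H+1)/2=O(\sqrt c)$, by the bound of Takahasi and Wakimoto. The multilevel protocols square this order, up to the logarithmic factor.

# 5 Conclusion

We determined, up to constants, how much precision a fixed number of noisy paired judgments can buy in JPS and RSS. For the judges, populations and estimators of Theorem 5, the optimal efficiency has order $c/\log^2c$ in both designs. It is attained by protocols that keep the usual estimators exactly unbiased for every judge. The apparent saving from placing only the measured unit depends on knowing that the judge is transitive. Once validity is required for all judges, the two designs also have the same first-order cost under perfect ranking.

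The constants in the multilevel protocols are large, and we make no claim about their performance at small budgets. For the ordinary mean of an unbounded population, the bounds of Corollary 1 and Theorem 3 need not match. Designs that share auxiliary units among several measured units are outside our lower bounds.

# Appendix

**A.** The following standard estimate was used in Theorem 2.

***Lemma 4.*** *Let $\hat F$ be the empirical distribution function of $m\ge2$ independent uniform variables, and put $\lambda=(\log m)/m$. With probability at least $1-m^{-2}$, all $s,t\in[0,1]$ satisfy*
$$|t-s-d|\le C\big(\sqrt{\lambda|d|}+\lambda\big),\qquad\text{where } d=\hat F(t)-\hat F(s).$$

***Proof:*** By Bernstein's inequality and a union bound, with the stated probability,
$$|t-s-d|\le C\big(\sqrt{\lambda|t-s|}+\lambda\big)$$
for all $s,t\in\{0,1/m,\dots,1\}$. Since $\hat F$ is monotone and $1/m\le2\lambda$, the same holds for all $s,t$ with a larger constant. It implies $|t-s|\le2|d|+C\lambda$, which we substitute on the right. $\square$

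**B.** The following is a form of the inequality of Carlson (1934).

***Lemma 5.*** *If $u\in C^1[0,1]$ and $u(0)=u(1)=0$, then $\big(\sum_{k\in\mathbb Z}|\hat u(k)|\big)^2\le C\|u\|_2\|u'\|_2$.*

***Proof:*** Assume $u\ne0$ and put $s=\|u'\|_2/\|u\|_2$. By Wirtinger's inequality, $s\ge\pi$. The Fourier coefficients of $u'$ are $2\pi\mathrm ik\hat u(k)$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$\Big(\sum_k|\hat u(k)|\Big)^2\le\sum_k\frac1{1+k^2/s^2}\ \sum_k\Big(1+\frac{k^2}{s^2}\Big)|\hat u(k)|^2\le(1+\pi s)\cdot2\|u\|_2^2\le Cs\|u\|_2^2.\qquad\square$$

**C.** We prove the upper bound in Theorem 4 by adding a consistency check to the selection method of Floyd and Rivest (1975).

Split the ranks into consecutive blocks with lengths between $H^{4/5}/2$ and $H^{4/5}$. Choose $s=\lceil H^{3/4}\rceil$ units of the class at random, shuffle them, and order them by merge sort. The lower and upper *pivots* of a block $[r_1,r_2]$ are the sampled units in positions
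$$\lfloor s(r_1-H^{3/4})/H\rfloor\quad\text{and}\quad\lceil s(r_2+H^{3/4})/H\rceil.$$
A pivot is omitted if its position does not exist.

To *test* a unit for the block, compare it with the pivots other than itself. Use the upper pivot first if $r_1\le H/2$, and the lower pivot first otherwise. Declare the unit *above* as soon as it beats the upper pivot, and *below* as soon as it loses to the lower pivot. If neither happens, it is *inside*.

To *process* the block, test all units and order the inside units by merge sort after a random shuffle. Number them consecutively, starting from one more than the number declared below. A unit numbered $r\in[r_1,r_2]$ is *nominated* for rank $r$. Each rank has at most one nominee.

Match each unit that is nominated exactly once with its nominated rank. Match the remaining units with the remaining ranks in order of their numbers of wins in the whole tournament, breaking ties at random. This defines a bijection between units and ranks for every tournament, and it treats the units symmetrically. Evaluating it in either direction is therefore valid. For a transitive tournament every nomination is correct, so the bijection is the true ranking.

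The JPS protocol tests the given unit for every block, and processes the blocks for which it is inside. It stops if the unit is nominated exactly once, and otherwise asks about all pairs. The RSS protocol processes the block containing $R$ and applies the same check to the nominee for $R$. If there is no nominee, it asks about all pairs.

Suppose now that the judge is perfect. By Hoeffding's inequality for sampling without replacement, the following holds with probability $1-o(H^{-2})$: for every $j$, the sampled unit in position $j$ has true rank within $H^{3/4}/2$ of $jH/s$. On this event, the inside units of each block include all of its ranks and lie within $2H^{3/4}$ of it. Hence every unit is nominated exactly once and is inside at most two blocks. Only $O(H^{19/20})$ units are inside two.

Processing the block of rank $r$ then costs at most $H+\min(r,H-r)+o(H)$ judgments. Sorting the sample and testing one unit for all blocks cost $o(H)$. The exceptional event contributes $o(1)$ to the expected cost. Averaging over $r$ gives $(5/4+o(1))H$. $\square$
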